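# Max-Norm Regularization Alone Attains Fast Rates in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares over a max-norm ball for recovering a $d_1\times d_2$ matrix from $n$ noisy entries drawn from an unknown distribution. At a fixed noise level, existing bounds on its mean squared error are of order $\sqrt{d/n}$, where $d=d_1+d_2$. For this reason Fang, Liu, Toh and Zhou added a nuclear-norm penalty to reach the fast rate $d/n$ for low-rank matrices. We prove that the max-norm constraint alone reaches this rate, up to a factor $\log(n/d)$, when the matrix is incoherent and the sample is sparse. Neither the noise level nor the sampling distribution has to be known, and the sampling marginals may be very uneven. For square matrices of bounded rank under uniform sampling, the error is $d/n+n^{-3/10}d^{-1/10}$ up to logarithmic factors. We show that this is sharp, so the fast rate holds up to $n\approx d^{11/7}$ and no further. Without incoherence, the slow rate is sharp at the usual radius, while a larger radius gives $(d/n)^{2/3}$ for sparse samples.

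## 1 Introduction

In matrix completion, one estimates a matrix $M^0\in\mathbb R^{d_1\times d_2}$ of rank at most $r$ from observations
$$
Y_t=M^0_{i_tj_t}+\sigma\xi_t,\qquad t=1,\dots,n .
$$
The positions $(i_t,j_t)$ are independent draws from a distribution $\Pi=(\pi_{ij})$. The $\xi_t$ are independent $N(0,1)$ variables, independent of the positions. In applications such as collaborative filtering, $\Pi$ is unknown and far from uniform.

Fang et al. (2016) consider the hybrid program
$$
\min_M\ \frac1n\sum_{t=1}^n(Y_t-M_{i_tj_t})^2+\mu\|M\|_*,\quad\text{subject to }\|M\|_\infty\le\alpha,\ \|M\|_{\max}\le R. \tag{1.1}
$$
Their Theorem 4.1 assumes $\|M^0\|_\infty\le\alpha$, $R\ge\alpha\sqrt r$ and $\pi_{ij}\ge(\nu d_1d_2)^{-1}$. It gives two bounds on the mean squared error, with main terms
$$
\nu(\alpha\vee\sigma)R\sqrt{\frac dn}
\qquad\text{and}\qquad
\nu^2(\alpha\vee\sigma)^2\,p_{\max}\frac{rd_1d_2\log d}{n}. \tag{1.2}
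$$
Here $p_{\max}$ is the largest row or column probability. The first bound comes from the max-norm. The second comes from the nuclear norm, and requires $\mu$ to be tuned to $\sigma$ and $p_{\max}$.

The same division runs through the literature. Nuclear-norm methods attain fast rates under bounded marginals (Klopp, 2014) and, after weighting, under product sampling (Negahban and Wainwright, 2012). Liu and Weng (2024) remove the logarithm from Klopp's bound. Yang and Ma (2022) analyze a tuning-free version under uniform sampling.

For the max-norm, Cai and Zhou (2016) prove the first rate in (1.2) and show that it is minimax over a max-norm ball. Foygel and Srebro (2011) obtain $\sigma R\sqrt{d/n}+R^2d/n$ up to logarithmic factors; see also Lee et al. (2021). To our knowledge, no bound of smaller order than $\sqrt{d/n}$ is known for the max-norm estimator at a fixed noise level, even for a rank-one sign matrix.

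We analyze this estimator,
$$
\widehat M_R\in\operatorname*{argmin}_{\|M\|_{\max}\le R}\ \sum_{t=1}^n(Y_t-M_{i_tj_t})^2 . \tag{1.3}
$$
It is (1.1) with $\mu=0$ and an inactive entrywise constraint, so it is computed by the same semidefinite programming methods. We make two contributions.

First, we prove a fast rate for $\widehat M_R$ under general sampling (Theorem 4.1). For example, let $\Pi$ be a product distribution with $p_{\max}\le(d/n)^{7/4}$, and let $M^0$ be incoherent in the sense of Section 2. Then the mean squared error is at most a constant times
$$
\nu^{3/2}\sigma^2\frac{rd}n+\nu(\sigma\vee R)^2\,\frac{d\log(en/d)}n . \tag{1.4}
$$
This doubles the exponent of $d/n$ in the first bound of (1.2). It also removes the dependence on $p_{\max}$ from the second, and it needs no choice of $\mu$.

Second, we show that the restrictions on coherence and on the sample size cannot be dropped. The two additional terms in our general bound are both attained (Theorem 4.5).

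The explanation is that $\widehat M_R$ spends the unused part of its norm budget on fitting noise. This fit has very small entries, so it adds little error. However, any budget given to the signal is lost to the noise fit. The loss acts as a weighted nuclear-norm penalty, with weights automatically matched to $\sigma$ and $\Pi$. Such self-induced regularization is known for interpolation in linear regression (Bartlett et al., 2020). Comparing an estimator with the truth plus a fit to pure noise is also an idea from that literature (Koehler et al., 2021).

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the Frobenius, nuclear and entrywise maximum norms, and $\|U\|_{2,\infty}$ for the largest Euclidean norm of a row of $U$. With $\Omega=((i_t,j_t))_{t\le n}$, put
$$
\|M\|_\Pi^2=\sum_{i,j}\pi_{ij}M_{ij}^2,\qquad \|M\|_\Omega^2=\sum_tM_{i_tj_t}^2,\qquad \langle\xi,M\rangle=\sum_t\xi_tM_{i_tj_t}.
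$$
Throughout, $n\ge d$, $r\ge1$, $\sigma>0$, all $\pi_{ij}$ are positive, and $L=\log(en/d)$. Operations on vectors act coordinatewise. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ are absolute.

**Paper Organization.** Section 2 introduces the quantities in our bounds. Section 3 determines how well noise can be fitted within a given budget. Section 4 states and proves the upper and lower bounds, and Section 5 concludes. The appendices contain an auxiliary proof and a consequence for (1.1).

## 2 Preliminaries and Problem Formulation

We regard the rows and columns as the $d$ vertices of a complete bipartite graph. The letters $i$ and $j$ denote a row and a column, while $a,b,v$ denote arbitrary vertices. Extend $\pi_{ab}$ symmetrically, with value zero for two vertices on the same side. Set
$$
p_a=\sum_b\pi_{ab},\qquad k_a=np_a,\qquad W=(w_{ab})=(n\pi_{ab}).
$$
Thus $\sum_ap_a=2$. Let $N_{ab}$ count the observations on the edge $\{a,b\}$, and let $A_{ab}$ be the sum of their $\xi_t$. Given $\Omega$, the entries of the symmetric matrix $A$ above the diagonal are independent, with $A_{ab}\sim N(0,N_{ab})$.

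**Definition 2.1.** The max-norm is $\|M\|_{\max}=\min_{M=UV^T}\|U\|_{2,\infty}\|V\|_{2,\infty}$. For $x\in[0,\infty)^d$, let $\mathcal C(x)$ be the set of upper right $d_1\times d_2$ blocks of matrices $Z\succeq0$ with $\operatorname{diag}Z\le x$. For $\lambda\in(0,\infty)^d$, let
$$
\|M\|_\lambda=\big\|\big(\sqrt{\lambda_i\lambda_j}\,M_{ij}\big)_{ij}\big\|_* .
$$
A factorization $M=UV^T$, with rows $U_i$ and $V_j$, is *$\lambda$-balanced* if $\sum_i\lambda_iU_iU_i^T=\sum_j\lambda_jV_jV_j^T$.

We use several standard facts; see Srebro and Shraibman (2005) and Cai and Zhou (2016, Section 2). The max-norm ball of radius $R$ is $\mathcal C(R\mathbf 1)$, and $\mathcal C(x)+\mathcal C(y)\subset\mathcal C(x+y)$. Also $\|M\|_\infty\le\|M\|_{\max}\le\sqrt{\operatorname{rank}M}\,\|M\|_\infty$. By Grothendieck's inequality, the unit max-norm ball lies in twice the convex hull of the rank-one sign matrices, of which there are fewer than $2^d$.

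The factorization formula for the nuclear norm gives
$$
2\|M\|_\lambda=\min\{\langle\lambda,y\rangle:M\in\mathcal C(y)\},\qquad
\|\operatorname{diag}(s)M\operatorname{diag}(t)\|_*\le\|s\|_2\|t\|_2\|M\|_{\max}. \tag{2.1}
$$
The minimum is attained by the squared row norms of any $\lambda$-balanced factorization.

Any factorization with factors of full column rank can be balanced. Let $\Sigma_1,\Sigma_2$ be its two weighted Gram matrices, and let $T\succ0$ solve
$$
T\Sigma_1T=\Sigma_2. \tag{2.2}
$$
Then $(UT^{1/2},VT^{-1/2})$ is balanced.

Finally, if $X$ has rank at most $r$, the usual decomposition of the nuclear norm (see Klopp, 2014) gives
$$
\|\Delta\|_*+\|X\|_*-\|X+\Delta\|_*\le2\sqrt{2r}\,\|\Delta\|_F. \tag{2.3}
$$

The sampling distribution enters our bounds through the following quantities. The estimator uses none of them.

**Definition 2.2.** Let $\omega_a=\sqrt{p_a}+\sum_b\pi_{ab}/\sqrt{p_b}$, and put
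$$
\kappa=\max_{i,j}\frac{\omega_i\omega_j}{d\,\pi_{ij}},\qquad
\tau=\max_{i,j}\frac{\pi_{ij}}{p_i\wedge p_j},\qquad
\rho=\Big(\frac dn\Big)^{3/10}\tau^{2/5},\qquad
\varepsilon=\frac{dL}n+\rho .
$$
The *balanced radius* $b_\Pi(M)$ is the smallest value of $\|U\|_{2,\infty}^2\vee\|V\|_{2,\infty}^2$ over $\omega$-balanced factorizations of $M$ with factors of full column rank. We set $b_\Pi(0)=0$.

Always $\tau\ge1/d$. If $\pi_{ij}\asymp(d_1d_2)^{-1}$, then $\kappa\asymp1$ and $\tau\asymp1/(d_1\wedge d_2)$. If $\pi_{ij}=p_ip_j\ge(\nu d_1d_2)^{-1}$, then $\omega_i\le p_i(p_i^{-1/2}+\sqrt{d_2})$, and similarly for columns. Hence product sampling satisfies
$$
\kappa\le2\sqrt\nu,\qquad\tau=p_{\max}. \tag{2.4}
$$

A bound on $b_\Pi$ is an incoherence condition. Suppose that $\Pi$ is uniform and $M$ has rank $r$ and condition number $\chi_0$. Suppose also that the squared row norms of its singular vector matrices are at most $\mu_0r/d_1$ and $\mu_0r/d_2$. The singular value decomposition then gives $b_\Pi(M)\le\mu_0\chi_0\sqrt r\,\|M\|_\infty$. For bounded $\mu_0$ and $\chi_0$, this has the order of the usual radius $\alpha\sqrt r$.

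For every $\Pi$, we have
$$
\sum_i\omega_i=\sum_j\omega_j=\sum_a\sqrt{p_a}\le\sqrt{2d}. \tag{2.5}
$$
In particular, a rank-one matrix with entries $\pm\alpha$ has $b_\Pi=\alpha$.

The following lemma is proved in Appendix A by the entropic descent method of Burstein, Iosevich and Krause (2026).

**Lemma 2.3.** With probability at least $1-8e^{-d}$, every $\Delta$ with $\|\Delta\|_{\max}\le2R$ satisfies
$$
n\|\Delta\|_\Pi^2\lesssim\|\Delta\|_\Omega^2+R^2dL,\qquad
\|\Delta\|_\Omega^2\lesssim n\|\Delta\|_\Pi^2+R^2dL .
$$

## 3 Fitting the Noise

In this section we show that the maximum of $\langle\xi,J\rangle$ over $J\in\mathcal C(x)$ is close to
$$
F(x)=\sum_a\sqrt{x_a(Wx)_a},
$$
and that a matrix with small entries nearly attains it. The upper and lower bounds must have the same leading constant, because they will be subtracted in Section 4.

### 3.1 A Dual Certificate

The vector $1/g+Ng$ below is the one in Lehner's (1999) formula for the edge of a free semicircular matrix. A log-determinant barrier turns it into a bound for Gaussian matrices with no error term.

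**Lemma 3.1.** Let $g\in(0,\infty)^d$. There is a random diagonal matrix $D$ such that $D-A\succ0$ and, with $G=(D-A)^{-1}$,
$$
\mathbb E[D_{aa}\mid\Omega]\le1/g_a+(Ng)_a,\qquad \mathbb E[G\mid\Omega]=\operatorname{diag}(g).
$$

*Proof.* Let $G$ maximize $\operatorname{tr}(AG)+\log\det G$ over $G\succ0$ with diagonal $g$. The maximizer is unique and satisfies $G^{-1}=D-A$ for a diagonal $D$. By the implicit function theorem, it is smooth in $A$. Conjugating $A$ by a diagonal sign matrix preserves its law and conjugates $G$, which proves the second claim.

Differentiate in the direction $E=e_ae_b^T+e_be_a^T$, where $a\ne b$. Then $\dot G=G(E-\dot D)G$, and $\dot G$ has zero diagonal. So $E-\dot D$ is orthogonal to all diagonal matrices for the inner product $\operatorname{tr}(GXGY)$. Consequently
$$
0\le2\dot G_{ab}=\min_{D'\text{ diagonal}}\operatorname{tr}\big[(G(E-D'))^2\big]\le2g_ag_b\Big(1-\frac{G_{ab}^2}{g_ag_b}\Big)^2\le2g_ag_b,
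$$
where we took $D'=G_{ab}(e_ae_a^T/g_a+e_be_b^T/g_b)$. Gaussian integration by parts gives $\mathbb E[A_{ab}G_{ab}\mid\Omega]\le N_{ab}g_ag_b$. The first claim now follows from $D_{aa}g_a=1+\sum_bA_{ab}G_{ab}$. ∎

**Proposition 3.2.** Fix $g\in(0,1]^d$, and let $\bar g=\max_ag_a$ and $\lambda=1/g+Wg$. With probability at least $1-C/d$, every $\Delta$ with $\|\Delta\|_{\max}\le2R$ satisfies
$$
2\sigma\langle\xi,\Delta\rangle\le2\sigma\|\Delta\|_\lambda+\tfrac12\|\Delta\|_\Omega^2+C\sigma^2d\log\frac{e\|\lambda\|_1}d+C\sigma R\sqrt{d\,\bar g\,\|\lambda\|_1}.
$$

*Proof.* We first compare $\lambda$ with $\lambda'=1/g+Ng$. The vector $\zeta=(\lambda'-\lambda)/\sqrt\lambda$ equals $\sum_t(z_t-\mathbb Ez_t)$, where
$$
z_t=g_{j_t}\lambda_{i_t}^{-1/2}e_{i_t}+g_{i_t}\lambda_{j_t}^{-1/2}e_{j_t}.
$$
We have $\|z_t\|_2^2\le2\bar g$. Since $\sum_bw_{ab}g_b^2\le\bar g\lambda_a$, the covariance $\Sigma$ of $\zeta$ satisfies $\Sigma\preceq2\bar gI$. Thus
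$$
\mathbb E\|\zeta\|_2^2\le2\bar gd,\qquad \operatorname{Var}\|\zeta\|_2^2\le2\operatorname{tr}\Sigma^2+n\mathbb E\|z_1-\mathbb Ez_1\|_2^4\le24\bar g^2d .
$$
With probability at least $1-24/d$, therefore, $\|\sqrt{\lambda'}-\sqrt\lambda\|_2^2\le\|\zeta\|_2^2\le3\bar gd$. Fix such an $\Omega$. Since $\|\lambda\|_1\ge\bar g\|\lambda\|_1\ge d$, we get $\|\lambda'\|_1\lesssim\|\lambda\|_1$. By (2.1) and the triangle inequality,
$$
\|\Delta\|_{\lambda'}\le\|\Delta\|_\lambda+CR\sqrt{d\,\bar g\,\|\lambda\|_1}. \tag{3.1}
$$

Next fix $y\ge0$. If $\Delta\in\mathcal C(y)$ is a block of $Z$, then $2\langle\xi,\Delta\rangle=\operatorname{tr}(AZ)\le\sum_aD_{aa}y_a$. By Lemma 3.1, the supremum of $2\langle\xi,\Delta\rangle$ over $\mathcal C(y)$ has conditional mean at most $\langle\lambda',y\rangle$.

Let $u\ge1$ and $s_m=2^m\sigma\sqrt u$ for $m\ge0$. By Gaussian concentration, outside an event of probability $\sum_me^{-u-m}\le2e^{-u}$,
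$$
2\sigma\langle\xi,\Delta\rangle\le\sigma\langle\lambda',y\rangle+2\sigma s_m\sqrt{2(u+m)}\le\sigma\langle\lambda',y\rangle+\tfrac18s_m^2+C\sigma^2u
$$
for all $m$ and all $\Delta\in\mathcal C(y)$ with $\|\Delta\|_\Omega\le s_m$. Choosing the least admissible $m$ yields
$$
2\sigma\langle\xi,\Delta\rangle\le\sigma\langle\lambda',y\rangle+\tfrac12\|\Delta\|_\Omega^2+C\sigma^2u\qquad\text{for all }\Delta\in\mathcal C(y). \tag{3.2}
$$

Consider the vectors $y$ for which the numbers $\lambda'_ay_a/R$ are nonnegative integers with sum at most $2\|\lambda'\|_1+d$. There are at most $(C\|\lambda\|_1/d)^d$ of them. With $u=Cd\log(e\|\lambda\|_1/d)$, inequality (3.2) holds for all of them with probability at least $1-e^{-d}$.

Round up a minimizer in (2.1). This shows that each $\Delta$ with $\|\Delta\|_{\max}\le2R$ lies in one such $\mathcal C(y)$ with $\langle\lambda',y\rangle\le2\|\Delta\|_{\lambda'}+Rd$. Combining this with (3.1) and (3.2) completes the proof. ∎

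### 3.2 A Primal Construction

Assume from now on in this section that $k_a\ge24$ for all $a$, and fix $x\in[R/2,R]^d$. Define
$$
g_a=\sqrt{\frac{x_a}{(Wx)_a}},\quad h_a=\sqrt{x_a(Wx)_a},\quad \beta_{ab}=\sqrt{\frac{x_b}{(Wx)_a}},\quad P_{ab}=w_{ab}\beta_{ab}^2,\quad S_{ab}=w_{ab}g_ag_b. \tag{3.3}
$$
Then $P$ is a Markov kernel, $S$ is symmetric, $\beta_{ab}^2=g_ag_bh_b/h_a$ and $P_{ab}=S_{ab}h_b/h_a$. Moreover, for every $m\ge1$,
$$
g_a^2\vee\beta_{ab}^2\le2/k_a,\qquad (P^m)_{ab}\le2\tau,\qquad (S^m)_{ab}=\sqrt{(P^m)_{ab}(P^m)_{ba}}\le2\tau. \tag{3.4}
$$

A *path* is always self-avoiding and may have length zero. For a path $\gamma$, write $\beta(\gamma)$, $A(\gamma)$ and $P(\gamma)$ for the products along its steps. For an integer $\ell\ge1$, put
$$
c_s=\sqrt{\frac2{\ell+2}}\,\sin\frac{\pi(s+1)}{\ell+2},\qquad 0\le s\le\ell .
$$
Then $\sum_sc_s^2=1$ and $\sum_{s<\ell}c_sc_{s+1}=\cos(\pi/(\ell+2))$. Assign to each vertex the vector
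$$
u_a=\sum_{\gamma\text{ starts at }a,\ |\gamma|\le\ell}c_{|\gamma|}\,\beta(\gamma)A(\gamma)\,e_{\operatorname{end}(\gamma)}\in\mathbb R^d .
$$

This adapts the Gaussian wave solutions of semidefinite programs on sparse graphs (Fan and Montanari, 2016; Mohanty et al., 2019). Here $\ell$ may be a power of $d$, far beyond the radius at which the graph resembles a tree. We therefore have to count the intersections of paths.

**Lemma 3.3.** There is $c_*>0$ such that the following hold whenever $\ell^3\tau\le c_*$.

(i) $\mathbb E\|u_a\|_2^2\ge1-C\ell^2\tau$, and $\mathbb E[A_{ab}\langle u_a,u_b\rangle]\ge(1-C\ell^{-2}-C\ell^2\tau)\,w_{ab}(\beta_{ab}+\beta_{ba})$.

(ii) $\mathbb E\langle u_a,u_b\rangle^2\le(1+C/k_a)\mathbf 1\{a=b\}+C\ell^3\tau$.

*Proof.* Every monomial in the entries of $A$ has nonnegative mean, and the mean is zero unless each edge occurs an even number of times. The mixed factorial moments of the multinomial counts $N_e$ are the corresponding products of the $w_e$, multiplied by $n(n-1)\cdots(n-s+1)/n^s$, where $s$ is the total order. This factor lies between $1-s^2/n$ and $1$. Recall also that $1/n\le\tau$.

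(i) By (3.4), the chain $P$ repeats a vertex, or enters a prescribed vertex, within $\ell$ steps with probability at most $C\ell^2\tau$. The pairs of identical paths give the first inequality. For the second, keep only the pairs in which one path consists of the edge $\{a,b\}$ followed by the other path.

(ii) Expand the square into quadruples of paths
$$
\gamma_1:a\to y,\qquad\gamma_2:b\to y,\qquad\gamma_3:a\to y',\qquad\gamma_4:b\to y'.
$$
In a contributing quadruple, each edge $e$ of the union $\Gamma$ is used $2m_e$ times, with $m_e\in\{1,2\}$. The graph $\Gamma$ is connected, with at most $2\ell$ edges and $3\ell$ vertices. Apart from the four coefficients $c_s$, whose product is at most $4/\ell^2$, the contribution is at most
$$
\frac{h_yh_{y'}}{h_ah_b}\prod_{e\in\Gamma}S_e\prod_{e:\,m_e=2}\vartheta_e,\qquad
\vartheta_{vv'}=3g_vg_{v'}(1+w_{vv'})\le\tfrac14+6\tau\le1. \tag{3.5}
$$

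*Encoding the quadruple.* Send flow $1/2$ along each of the four paths. This flow has unit supplies at $a,b$, unit demands at $y,y'$, and load at most $m_e$ on each edge. By integrality of flows, $\Gamma$ contains paths $\eta$ from $a$ and $\eta'$ from $b$ that end at $y,y'$ in some order and share only edges with $m_e=2$. Fix one such pair.

Call a step of $\eta'$ a *hit* if it lands on $\eta$ along an edge outside $\eta$. Let $q'$ be the number of hits.

Start from $\eta\cup\eta'$ and add $\gamma_1,\dots,\gamma_4$ in turn, cutting each at the vertices already present. This builds $\Gamma$ by adding some number $q$ of *ears*. An ear is a path of new edges, of length at most $\ell$, that meets the current graph exactly in its two endpoints. By (3.4), the sum of $\prod S_e$ over all possible sequences of $q$ ears is at most $((3\ell)^2\cdot\ell\cdot2\tau)^q$.

Only a hit or an ear can close a cycle, so the cycle space of $\Gamma$ has dimension at most $q+q'$. Two paths with the same endpoints differ by an element of this space. Hence $\eta$, $\eta'$ and the ears determine the quadruple up to $2\cdot16^{q+q'}$ choices.

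*Summing over the second path.* Given $\eta$, define
$$
K_\eta(v,v')=\begin{cases}6/k_v+6\tau,&\{v,v'\}\text{ is an edge of }\eta,\\ 16P_{vv'},&\{v,v'\}\text{ is not an edge of }\eta\text{ and }v'\in\eta,\\ P_{vv'},&\text{otherwise.}\end{cases}
$$
On a shared edge, $P_{vv'}\vartheta_{vv'}/S_{vv'}=3\beta_{vv'}^2+3P_{vv'}\le6/k_v+6\tau$. So $16^{q'}$ times (3.5) is at most $P(\eta)K_\eta(\eta')$ times the weight of the ears.

Let $f=2$ on $\eta$ and $f=1$ elsewhere. Since $k_v\ge24$,
$$
K_\eta f(v)\le1+192\ell\tau+(1+24\tau)\mathbf 1\{v\in\eta\}\le(1+216\ell\tau)f(v).
$$
For small $c_*$, it follows that $K_\eta^s\mathbf 1\le4$ for all $s\le2\ell$.

The weights $P(\eta)$ sum to at most one for each length. There are at most $9\ell^2$ pairs of lengths for $\eta,\eta'$, and this number is offset by the factor $4/\ell^2$. We can now bound four classes of quadruples.

1. Those with $q\ge1$ contribute at most $C\sum_{q\ge1}(288\ell^3\tau)^q\lesssim\ell^3\tau$.
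2. If $q=0$ and $q'\ge1$, there are at most $2\ell$ possible times for a hit. The hits from any vertex have total $K_\eta$-weight at most $96\ell\tau$. The contribution is $O(\ell^2\tau)$.
3. If $q=q'=0$ and $a\ne b$, connectedness forces $b\in\eta$. For each length, this event has $P$-probability at most $4\ell\tau$. The contribution is $O(\ell\tau)$.
4. If $q=q'=0$ and $a=b$, then $\Gamma$ is a tree. Thus $\gamma_1=\gamma_2$ and $\gamma_3=\gamma_4$, and these are the paths $\eta,\eta'$. The edge-disjoint pairs contribute at most $\sum c_{|\gamma_1|}^2c_{|\gamma_3|}^2P(\gamma_1)P(\gamma_3)\le1$. The other pairs share their first edge and contribute $O(1/k_a+\tau)$.

Adding the four bounds proves (ii). ∎

Define
$$
\Phi(x)=\max_{J\in\mathcal C(x)}\big\{2\sigma\langle\xi,J\rangle-2\|J\|_\Omega^2\big\}.
$$

**Proposition 3.4.** Suppose that $k_a\ge24$ for all $a$, and fix $x\in[R/2,R]^d$. Then
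$$
\Phi(x)\ge2\sigma F(x)-C(\sigma\vee R)^2n\varepsilon
$$
holds in expectation, and also with probability at least $1-2/d$.

*Proof.* Note that $F(x)\le R\sqrt{2nd}$. Let $c>0$ be a small constant. If $\tau>c\sqrt{d/n}$, then $\rho\gtrsim\sqrt{d/n}$ and $J=0$ suffices. Otherwise take $\ell=\lceil(\sqrt{d/n}/\tau)^{1/5}\rceil$, so that
$$
\sqrt{d/n}\,\ell^{-2}\le\rho,\qquad \ell^3\tau\le8\rho\le c_* .
$$
Put
$$
z_a=(\|u_a\|_2^2-1)_+,\qquad J^0_{ij}=\sqrt{x_ix_j}\,\langle u_i,u_j\rangle,\qquad J_{ij}=\frac{J^0_{ij}}{\sqrt{(1+z_i)(1+z_j)}} .
$$
Then $J\in\mathcal C(x)$. Since $\sum_{a,b}\sqrt{x_ax_b}\,w_{ab}\beta_{ab}=F(x)$, Lemma 3.3 gives
$$
\mathbb E\langle\xi,J^0\rangle\ge F(x)-CRn\rho,\qquad \mathbb Ez_a^2\lesssim1/k_a+\rho,\qquad \mathbb E\|J\|_\Pi^2\lesssim R^2\rho .
$$
Lemma 2.3 then yields $\mathbb E\|J\|_\Omega^2\lesssim R^2n\varepsilon$. Its exceptional event contributes at most $8R^2ne^{-d}\lesssim R^2n\tau\lesssim R^2n\rho$.

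It remains to compare $J$ with $J^0$. Let $n_a$ be the number of observations at the vertex $a$. Let $Q_a$ and $T_a$ be the sums of $\xi_t^2$ and $J_{i_tj_t}^2$ over these observations. We have
$$
|J^0_{ij}-J_{ij}|\le|J_{ij}|(z_i+z_j),\qquad T_a\le R^2n_a,\qquad Q_a/k_a\le2+(Q_a/k_a-1)^2 .
$$
Therefore
$$
|\langle\xi,J^0-J\rangle|\le\sum_az_a\sqrt{Q_aT_a}\le R\sum_ak_az_a^2+\frac4R\|J\|_\Omega^2+R\sum_an_a\Big(\frac{Q_a}{k_a}-1\Big)^2 .
$$
Given that a specified observation is at $a$, the variable $Q_a$ has mean within $1$ of $k_a$ and variance at most $3k_a+2$. Hence $\mathbb E[n_a(Q_a/k_a-1)^2]\le4$. The last display thus has mean $O(Rn\varepsilon)$, which proves the bound in expectation.

Given $\Omega$, the value $\Phi(x)$ is $2\sigma R\sqrt n$-Lipschitz in $\xi$. Changing one position changes its conditional mean by at most $4\sigma R+2R^2$. By Gaussian concentration and the bounded differences inequality,
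$$
\Phi(x)\ge\mathbb E\Phi(x)-C(\sigma\vee R)^2\sqrt{n\log d}
$$
with probability at least $1-2/d$. Finally, $n\rho\ge n^{7/10}d^{-1/10}\gtrsim\sqrt{n\log d}$. ∎

## 4 Theoretical Properties

We now state the main result. Its first part gives the fast rate for incoherent matrices. Its second part covers all low-rank matrices with bounded entries, on taking $B=\alpha\sqrt r$.

**Theorem 4.1.** Assume that $\operatorname{rank}(M^0)\le r$ and $np_a\ge24$ for every row and column $a$. Each of the following holds with probability at least $1-C/d$, for every minimizer $\widehat M_R$ in (1.3).

(i) If $R\ge3b_\Pi(M^0)$, then
$$
\|\widehat M_R-M^0\|_\Pi^2\lesssim\kappa\sigma^2\frac{rd}n+(\sigma\vee R)^2\Big\{\frac{d\log(en/d)}n+\Big(\frac dn\Big)^{3/10}\tau^{2/5}\Big\}. \tag{4.1}
$$

(ii) If $\|M^0\|_{\max}\le B\le R/2$, then (4.1) holds with the additional term
$$
\frac{\sigma B^2}R\sqrt{\frac dn} \tag{4.2}
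$$
on the right-hand side.

If $\pi_{ij}\ge(\nu d_1d_2)^{-1}$ and $n\ge24\nu d$, the condition on $np_a$ holds, and $\nu$ times these bounds controls $(d_1d_2)^{-1}\|\widehat M_R-M^0\|_F^2$.

*Proof.* We first divide the budget between signal and noise. In both cases, the set
$$
\mathcal Y=\{y\in[0,R/2]^d:M^0\in\mathcal C(y)\}
$$
is nonempty, compact and convex. Let $y^0$ maximize $F(R\mathbf 1-y)$ over $\mathcal Y$, and put $x=R\mathbf 1-y^0$. Define $g$ by (3.3), and let $\lambda=1/g+Wg$. These vectors are deterministic.

Direct differentiation gives $\lambda=2\nabla F(x)$ and $\langle\lambda,x\rangle=2F(x)$. By first-order optimality, $y^0$ minimizes $\langle\lambda,y\rangle$ over $\mathcal Y$. Write
$$
\mathcal E=\min_{y\in\mathcal Y}\langle\lambda,y\rangle-2\|M^0\|_\lambda .
$$
By (2.1) we have $2\|\widehat M_R\|_\lambda\le R\|\lambda\|_1$. Hence
$$
2F(x)=R\|\lambda\|_1-\langle\lambda,y^0\rangle\ge2\|\widehat M_R\|_\lambda-2\|M^0\|_\lambda-\mathcal E. \tag{4.3}
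$$
This inequality supplies the implicit nuclear-norm penalty.

Next we bound the weights. Since $x\in[R/2,R]^d$, the ratios $g_a\sqrt{k_a}$ and $\lambda_a/(\sqrt n\,\omega_a)$ lie in $[2^{-1/2},2^{1/2}]$. Summing $\omega_i\omega_j\le\kappa d\pi_{ij}$ over either index and using (2.5) gives $\sum_b\sqrt{p_b}\le\kappa d\sqrt{p_a}$ for every $a$. Therefore $\bar g\le1$ and
$$
\lambda_i\lambda_j\le2\kappa nd\,\pi_{ij},\qquad \|\lambda\|_1\le4\sqrt{nd},\qquad \bar g\|\lambda\|_1\le4\kappa d. \tag{4.4}
$$

Let $\Delta=\widehat M_R-M^0$. For every $J\in\mathcal C(x)$, the matrix $M^0+J$ lies in $\mathcal C(R\mathbf 1)$ and is feasible in (1.3). Optimality of $\widehat M_R$ thus gives
$$
\|\Delta\|_\Omega^2\le2\sigma\langle\xi,\Delta\rangle-\Phi(x).
$$
Apply Propositions 3.2 and 3.4, followed by (4.3) and (4.4). Using $\sigma R\sqrt\kappa\le\kappa\sigma^2+R^2$, we obtain
$$
\tfrac12\|\Delta\|_\Omega^2\le2\sigma\big(\|\Delta\|_\lambda+\|M^0\|_\lambda-\|\widehat M_R\|_\lambda\big)+\sigma\mathcal E+C\kappa\sigma^2d+C(\sigma\vee R)^2n\varepsilon .
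$$
By (2.3), applied to the weighted matrices, and by (4.4), the expression in parentheses is at most $4\sqrt{\kappa rnd}\,\|\Delta\|_\Pi$. Use Lemma 2.3 on the left and solve the resulting quadratic inequality. This gives
$$
\|\Delta\|_\Pi^2\lesssim\kappa\sigma^2\frac{rd}n+(\sigma\vee R)^2\varepsilon+\frac{\sigma\mathcal E}n .
$$
It remains to bound $\mathcal E$. We may assume $M^0\ne0$, since otherwise $\mathcal E=0$.

(i) Take an $\omega$-balanced factorization attaining $b_\Pi(M^0)$. Its $\lambda$-weighted Gram matrices satisfy $\Sigma_1/2\preceq\Sigma_2\preceq2\Sigma_1$. Evaluating (2.2) on an eigenvector of $T$ shows that all eigenvalues of $T$ lie in $[2^{-1/2},2^{1/2}]$. The resulting $\lambda$-balanced factorization therefore has squared row norms at most $\sqrt2\,b_\Pi(M^0)\le R/2$. So $\mathcal E=0$.

(ii) Write $M^0=UV^T$ with squared row norms at most $B$. We may take both factors of full column rank: project the rows of either factor onto the row span of the other until the two spans agree.

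Let $T$ solve (2.2) for the weights $\lambda$, and put $\delta=2B/R\le1$. Obtain $\bar T$ by clipping the eigenvalues of $T$ to $[\delta,1/\delta]$. The factorization $(U\bar T^{1/2},V\bar T^{-1/2})$ has squared row norms at most $R/2$. Also $\bar T\preceq T+\delta I$ and $\bar T^{-1}\preceq T^{-1}+\delta I$. Thus
$$
\mathcal E\le\delta(\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2)\le\delta B\|\lambda\|_1\le8B^2\sqrt{nd}/R,
$$
which gives (4.2). ∎

**Remark 4.2.** The last term in (4.1) is negligible when $\tau\le(d/n)^{7/4}$. Together with (2.4), this proves (1.4).

For a concrete comparison, let $M^0$ be a square rank-one sign matrix, with $\sigma=1$, $R=3$ and $n\asymp d^{5/4}$. Take product sampling with bounded $\nu$ and $p_{\max}\asymp d^{-1/2}$. The first bound in (1.2) is of order $d^{-1/8}$, and the second does not tend to zero. Theorem 4.1 gives $d^{-1/4}\log d$. The bounded marginal conditions of Klopp (2014) and Liu and Weng (2024) fail in this example.

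**Remark 4.3.** The term (4.2) decreases as the constraint is relaxed. Suppose that $\sigma,B,r,\kappa$ are of order one and $\varepsilon\lesssim\sqrt{d/n}$. A radius $R\asymp(\sqrt{d/n}/\varepsilon)^{1/3}$ then gives an error of order $(\varepsilon d/n)^{1/3}$, with no incoherence assumption.

For $\tau\le(d/n)^{7/4}$, this is $(d/n)^{2/3}L^{1/3}$. For square matrices under uniform sampling, it is $O((d/n)^{17/30})$ for all $n\le d_1d_2$. So the exponent $1/2$ is improved throughout that range.

**Remark 4.4.** Theorem 4.1 does not cover an active entrywise constraint in the optimization. If a bound $\|M^0\|_\infty\le\alpha$ is known, the entries of $\widehat M_R$ can be clipped afterwards without increasing its error. The theorem also retains the factor $L$, which the tuned nuclear-norm estimator of Liu and Weng (2024) avoids under their assumptions.

We next show that both (4.2) and the last term of (4.1) are attained.

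**Theorem 4.5.** Let $d_1=d_2=m$, let $\Pi$ be uniform, and suppose $24m\le n\le m^2$.

(i) Let $0<B\le R$ and $\theta=\sigma B^2R^{-1}\sqrt{m/n}$. Suppose that $(\sigma\vee R)^2\varepsilon\le c\theta$ for a sufficiently small constant $c$. There is a rank-one $M^0$ with $\|M^0\|_\infty=\|M^0\|_{\max}=B$ such that, with probability at least $1/2$, every minimizer satisfies
$$
m^{-2}\|\widehat M_R-M^0\|_F^2\gtrsim\theta .
$$

(ii) Let $M^0=0$, $\sigma=R$ and $n\ge m^{11/7}\log^2m$. For all large $m$, with probability at least $1/2$, every minimizer satisfies
$$
m^{-2}\|\widehat M_R\|_F^2\gtrsim R^2n^{-3/10}m^{-1/10}.
$$

*Proof.* Put $k=n/m$, so that $F(R\mathbf 1)=2Rm\sqrt k$. Comparing $\widehat M_R$ with a maximizer in the definition of $\Phi(R\mathbf 1)$ gives
$$
2\sigma\langle\xi,\widehat M_R\rangle\ge\Phi(R\mathbf 1)-2\|M^0\|_\Omega^2. \tag{4.5}
$$

(i) Let $s=\lfloor m\theta/(256B^2)\rfloor$. The hypothesis and $\varepsilon\ge1/k$ imply $1/(ck)\le\theta/B^2\le c$, so $1\le s\le m$. Let $M^0$ equal $B$ on its first $s$ rows and zero elsewhere.

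Take $D$ and $G$ from Lemma 3.1 with $g=k^{-1/2}\mathbf 1$. Then $R\,\mathbb E\operatorname{tr}D\le2F(R\mathbf 1)$. Let $Z\succeq0$ have diagonal at most $R$ and upper right block $\widehat M_R$. By (4.5),
$$
0\le\sigma\operatorname{tr}(G^{-1}Z)\le X:=\sigma R\operatorname{tr}D-\Phi(R\mathbf 1)+2\|M^0\|_\Omega^2 .
$$
Proposition 3.4 gives
$$
\mathbb EX\le C(\sigma\vee R)^2n\varepsilon+2nB^2s/m\le n\theta/64 .
$$
Let $v$ be the indicator vector of the column vertices. Lemma 3.1 gives $\mathbb Ev^TGv=m/\sqrt k$. By Markov's inequality, with probability at least $1/2$ we have both $X<n\theta/16$ and $v^TGv\le4m/\sqrt k$.

On this event, suppose that $\|\widehat M_R-M^0\|_F\le\|M^0\|_F/2$. Then the entries in the first $s$ rows of $\widehat M_R$ sum to at least $Bsm/2$. The Cauchy–Schwarz inequality for $Z$ gives $(Bsm/2)^2\le Rs^2\,v^TZv$. Since $G^{-1}\succeq vv^T/(v^TGv)$, we get
$$
X\ge\sigma\frac{v^TZv}{v^TGv}\ge\frac{n\theta}{16},
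$$
a contradiction. The mean squared error therefore exceeds $B^2s/(4m)\gtrsim\theta$.

(ii) By scaling, take $\sigma=R=1$. In this range $\varepsilon\asymp\rho$. Put $\delta=\rho\sqrt k\asymp k^{1/5}m^{-2/5}$ and $q=\lceil1/\delta\rceil$. Then $q\to\infty$ and $q\lesssim\sqrt k/(\log m)^{7/5}$.

By (4.5) and Proposition 3.4, with probability tending to one,
$$
\langle\xi,\widehat M_R\rangle\ge2m\sqrt k\,(1-C_1\delta).
$$
Let $s_1,\dots,s_m$ be the singular values of the upper right block of $A/(2\sqrt k)$, and put $s_*=1-2C_1\delta$. Since $\|\widehat M_R\|_*\le m$, von Neumann's trace inequality gives
$$
C_1\delta m\le\|\widehat M_R\|_F\Big(\sum_i(s_i-s_*)_+^2\Big)^{1/2}.
$$
By convexity, $(s-s_*)_+\le s^q/(qs_*^{q-1})\lesssim\delta s^q$ for $s\ge0$. Hence
$$
m^{-2}\|\widehat M_R\|_F^2\gtrsim\Big(\sum_is_i^{2q}\Big)^{-1}. \tag{4.6}
$$

We use two known moment bounds. Let $H_p$ be a symmetric $p\times p$ matrix with independent $N(0,1)$ entries on and above the diagonal.

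- Let $H$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries of variance at most one, and let $v$ be the largest row sum of the variances. Then $\mathbb E\operatorname{tr}H^{2q}\le(d/p)\,\mathbb E\operatorname{tr}H_p^{2q}$ with $p=\lceil v\rceil+q$ (Bandeira and van Handel, 2016, Proposition 2.1).
- If $q\to\infty$ and $q=o(\sqrt p)$, then $\mathbb E\operatorname{tr}H_p^{2q}\lesssim p\,q^{-3/2}(4p)^q$ (Sinai and Soshnikov, 1998).

Binomial tail bounds show that, with probability tending to one, $\max_{a,b}N_{ab}\le\log m$ and
$$
k\le\max_a\sum_bN_{ab}\le k+C\sqrt{k\log m}.
$$
Condition on such an $\Omega$, and apply the two bounds to $H=A/\sqrt{\log m}$. We have $q=o(\sqrt p)$ and $(p\log m/k)^q\to1$. So $\sum_is_i^{2q}$ has conditional mean $O(m\delta^{3/2})$.

By Markov's inequality and (4.6), the mean squared error is at least a constant times $(m\delta^{3/2})^{-1}\asymp n^{-3/10}m^{-1/10}$, with probability at least $1/2$. ∎

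**Remark 4.6.** Consider square matrices under uniform sampling, with $\sigma=R=1$ and bounded $r$. Over matrices with $b_\Pi\le1/3$, no estimator has error of smaller order than $d/n$. Indeed, if each row is constant and equal to $\pm c\sqrt{d/n}$, each sign is misidentified with constant probability. Theorems 4.1 and 4.5 therefore determine the worst-case error of $\widehat M_R$ on this class. Up to logarithmic factors, it is
$$
\frac dn+n^{-3/10}d^{-1/10},\qquad 12d\le n\le d_1d_2 .
$$
The two terms cross at $n\asymp d^{11/7}$.

Theorem 4.5(i), with $R\asymp B\asymp\sigma$, shows that the slow rate is exact at the usual radius for some coherent rank-one matrices. A nuclear-norm penalty thus remains useful for coherent targets and for dense samples.

## 5 Conclusions

We have shown that least squares over a max-norm ball adapts to low rank. For incoherent matrices and sparse samples, it attains the fast rate up to one logarithm, without a nuclear-norm penalty and without knowledge of $\sigma$ or $\Pi$. Matching lower bounds show where this behavior ends.

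Two questions remain open. One is whether the factor $\log(en/d)$ can be removed at a fixed noise level. The other is whether a still larger radius improves the exponent $2/3$ for coherent matrices.

## Appendix A Proof of Lemma 2.3

Covering by multiplicative updates goes back to Zhang (2002). Burstein, Iosevich and Krause (2026) use entropic descent for restricted isometries. We give the version of this argument needed here.

Write $f=\Delta/(4R)$ as the mean of a distribution $Q$ on rank-one sign matrices. Draw an independent copy $\Omega'$ of $\Omega$, and condition on the $n$ unordered pairs of corresponding positions.

Start with the uniform distribution $\widehat Q$ on these sign matrices, and run stages $s=0,1,\dots$ with $\delta_s=2^{-s}$. Suppose that the mean of $\widehat Q$ differs from $f$ by more than $\delta_s$ at one of the $2n$ positions, say $e$. Multiply the weight of each matrix $X$ by $\exp(\pm\delta_sX_e)$, with the sign directed toward $f_e$, and normalize. Repeat until no such position remains.

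By Hoeffding's lemma, each update lowers $\mathrm{KL}(Q\|\widehat Q)$ by at least $\delta_s^2/2$. If stage $s$ makes $m_s$ updates, then $\sum_sm_s\delta_s^2\le2d$.

Let $I_s$ be the set of positions where the mean after stage $s$ exceeds $2\delta_s$ in absolute value. On the $2n$ positions,
$$
\{|f|>3\delta_s\}\subset I_s\subset\{|f|>\delta_s\}. \tag{A.1}
$$
The set $I_s$ is determined by a record of $s+1$ multisets of signed positions. Give this record the cost
$$
K_s=(m_0+\dots+m_s)L+4d(s+1).
$$
The sum of $e^{-L\cdot\text{size}}$ over all multisets of $4n$ symbols is $(1-e^{-L})^{-4n}\le e^{3d}$. So the sum of $e^{-\text{cost}}$ over all records of all lengths is at most $2e^{-d}$. Moreover, $\sum_s\delta_s^2K_s\lesssim dL$ for every $f$.

For a fixed set $I$, let $n(I)$ and $n'(I)$ count its occurrences in $\Omega$ and $\Omega'$. The pairs are ordered independently and uniformly. Since $(e^{1/3}+e^{-2/3})/2<1$, we have
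$$
\mathbb P\{n'(I)>2n(I)+3K\}\le e^{-K}.
$$
Take a union bound over the records and over the two orders of the samples. For $|z|\le1$,
$$
\sum_s\delta_s^2\mathbf 1\{|z|>3\delta_s\}\ge z^2/36,\qquad \sum_s\delta_s^2\mathbf 1\{|z|>\delta_s\}\le4z^2/3 .
$$
Together with (A.1), this shows that with probability at least $1-4e^{-d}$, all $f$ satisfy
$$
\|f\|_{\Omega'}^2\le96\|f\|_\Omega^2+CdL,\qquad \|f\|_\Omega^2\le96\|f\|_{\Omega'}^2+CdL. \tag{A.2}
$$

For each fixed $f$, Chebyshev's inequality gives
$$
\big|\|f\|_{\Omega'}^2-n\|f\|_\Pi^2\big|\le\tfrac12n\|f\|_\Pi^2+1
$$
with probability at least $1/2$. Suppose that the lemma, with sufficiently large constants, fails for $\Omega$, and fix a violating $f$. Then (A.2) fails with conditional probability at least $1/2$. So the lemma fails with probability at most $8e^{-d}$. ∎

## Appendix B Extensions

The same tools also refine both bounds in (1.2) for the hybrid estimator, with its entrywise constraint and without incoherence.

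**Proposition B.1.** Suppose that $M^0$ is feasible in (1.1), that $\operatorname{rank}(M^0)\le r$, and that $\pi_{ij}\ge(\nu d_1d_2)^{-1}$. Let $\widehat M$ solve (1.1). For any $\mu\ge0$, with probability at least $1-C/d$,
$$
\frac{\|\widehat M-M^0\|_F^2}{d_1d_2}\lesssim\nu^2\mu^2rd_1d_2+\nu\sigma R\sqrt{\frac dn}+\nu R^2\frac{dL}n .
$$
For $\mu=4\sigma\sqrt{p_{\max}/n}$, with the same probability,
$$
\frac{\|\widehat M-M^0\|_F^2}{d_1d_2}\lesssim\nu^2\sigma^2p_{\max}\frac{rd_1d_2}n+\nu(\sigma\vee R)^2\frac{d\log(enp_{\max})}n .
$$

*Proof.* Let $\Delta=\widehat M-M^0$. By optimality and (2.3),
$$
\|\Delta\|_\Omega^2\le2\sigma\langle\xi,\Delta\rangle-n\mu\|\Delta\|_*+2\sqrt{2r}\,n\mu\|\Delta\|_F .
$$
For the first bound, a union bound over rank-one sign matrices gives $\langle\xi,\Delta\rangle\le8R\sqrt{nd}$ with probability at least $1-e^{-d}$.

For the second, apply Proposition 3.2 with $g=(np_{\max})^{-1/2}\mathbf 1$. Then $\lambda_a\le2\sqrt{np_{\max}}$ for all $a$. Hence $2\sigma\|\Delta\|_\lambda\le n\mu\|\Delta\|_*$ and $\bar g\|\lambda\|_1\le2d$.

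In both cases, use Lemma 2.3 and $\|\Delta\|_F^2\le\nu d_1d_2\|\Delta\|_\Pi^2$, and solve the quadratic inequality. ∎
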